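# Local Controllability and Optimality of Polynomial Control Systems Are Not Decided at Finite Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—We construct a polynomial control-affine system in $\mathbb R^7$, with one bounded input, that is small-time locally controllable at an equilibrium, although its reachable set at time $T\le1$ contains no ball of radius larger than $\exp(-2/T^4)$ about that point. Its end-point map is open at the zero control but admits no Hölder inverse estimate. Perturbations of arbitrarily high order destroy its controllability. This answers two questions of Agrachev in the negative. It also gives a polynomial Mayer problem in which a control that is not locally optimal satisfies every necessary condition of finite order. With four inputs in $\mathbb R^{10}$, we show that the reachable sets of a controllable analytic system can grow arbitrarily slowly, and that the controllable polynomial systems of degree at most eight do not form a semialgebraic set.**

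## I. INTRODUCTION

Consider the Mayer problem

$$\text{Minimize }\ \varphi(x(1))\quad\text{subject to}\quad h(x(1))=0, \tag{1}$$

$$\dot x(t)=f(x(t),u(t)),\quad x(0)=0,\quad u(t)\in U\ \text{ a.e.}, \tag{2}$$

where $x(t)\in\mathbb R^n$ and $U\subset\mathbb R^m$ is compact. Frankowska [9] derived second-order necessary conditions for its $L^1$-local minimizers $(\bar x,\bar u)$ from an inverse mapping theorem on the metric space of controls. That theorem gives a linear estimate under the qualification

$$0\in\operatorname{Int}h'(\bar x(1))(R^L(1)), \tag{3}$$

where $R^L(1)$ is the reachable set of a linearization of (2). She asks what can be concluded when $h'(\bar x(1))$ is onto but (3) fails.

The usual response to such a degeneracy is to expand further. This leads to high-order maximum principles [13], to inverse mapping theorems with Hölder estimates [2], [8], and to open mapping and controllability theorems of any order [5], [16]. The underlying question is whether some finite order always suffices. For $C^\infty$ data it does not, because of flat functions. For analytic data one may expect that it does. Indeed, by the Łojasiewicz inequality, an analytic map between finite dimensional spaces that is open at a point is open there at a Hölder rate.

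Agrachev [1] made the question precise for an analytic control-affine system that is small-time locally controllable (STLC) at $0$.

**(Q1)** Is there $N$ such that, for small $T$, the reachable set at time $T$ contains the ball of radius $T^N$ about $0$?

**(Q2)** Is there $N$ such that every analytic system with the same Taylor polynomial of order $N$ at $0$ is STLC?

Jafarpour [10] proved that the first property implies the second. To our knowledge, both questions have remained open. The examples of Kawski [11] and of Bianchini and Kawski [4] show the limits of particular classes of control variations. For recent work on controllability through quartic terms, see [3].

We show that both answers are negative, already for a polynomial system with one input. Consequently, no family of conditions of finite order can settle the degenerate case of [9] completely. A second construction shows that, for analytic systems with four inputs, no other rate can replace the power in (Q1). It also shows that controllability of polynomial systems cannot, in general, be described by finitely many polynomial inequalities in their coefficients. Deciding it was known to be NP-hard [12].

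Some ingredients are familiar. Letting two terms compete in the last equation of a triangular system goes back to Jakubczyk's example, see [15], and to [11]. Squares that keep trajectories near an algebraic set appear in sub-Riemannian examples [14]. Our first construction rests on an integral inequality that fails by only a logarithm, in the spirit of [6]. The second rests on resonances of the Legendre equation.

Section II fixes the notation and Section III states the results. Section IV contains the two estimates behind the lower bounds. The proofs are completed in Section V.

## II. PRELIMINARIES

From now on $U=[-1,1]^m$, the map $f$ is affine in $u$, and $f(0,0)=0$. A control is a measurable map $u:[0,T]\to U$, and $x_u$ is the corresponding solution of (2). The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to $[0,T]$. All our systems are triangular, so their solutions exist for all times. Set

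$$R(T)=\{x_u(T)\},\qquad R(T,\rho)=\{x_u(T):\ \|u\|_\infty\le\rho\}.$$

These sets increase with $T$. The system is *STLC* if $0\in\operatorname{Int}R(T)$ for every $T>0$. It is *STLC with small controls* if $0\in\operatorname{Int}R(T,\rho)$ for all $T,\rho>0$. We always prove controllability in the second, stronger sense, and disprove it in the first.

An admissible pair $(\bar x,\bar u)$ of (1), (2) is a *weak local minimizer* if it is optimal among the admissible pairs whose controls are close to $\bar u$ in $L^1$. The set $R^L(1)$ consists of the values $y(1)$ of the solutions of

$$\dot y\in f_x(\bar x,\bar u)y+f(\bar x,U)-f(\bar x,\bar u),\qquad y(0)=0.$$

A *necessary condition of finite order* is a property of admissible pairs such that:

- it holds at every global minimizer of every problem (1), (2) with polynomial data;
- for some $N$, it depends on $f,\varphi,h$ only through their derivatives of order at most $N$, taken at the points $(\bar x(t),u)$, $u\in U$, for $f$, and at $\bar x(1)$ for $\varphi$ and $h$.

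The maximum principle and the second-order conditions of [9] are of this type. Any such condition that is necessary for local optimality is included a fortiori.

**Lemma 1:** Let $f$ be $C^1$ and $x=(x',x'')$, where $x'$ obeys a controllable linear system. Suppose that, for all $T,\rho\in(0,1]$, the set $R(T,\rho)$ contains a neighborhood of $0$ in the subspace $\{x'=0\}$. Then the system is STLC with small controls.

*Proof.* Given $\xi=(\xi',\xi'')$ near $0$, choose a bounded control on $[T,2T]$, depending linearly on $\xi'$, that steers $x'$ from $0$ to $\xi'$. Solve the full system backward from $x(2T)=\xi$. Then $x'(T)=0$, and $x(T)\to0$ as $\xi\to0$. Hence $\xi\in R(2T,\rho)$ for all small $\xi$. ∎

## III. MAIN RESULTS

Our main example is the following system, with $u\in[-1,1]$:

$$
\begin{cases}
\dot x_1=u,\qquad \dot x_2=x_1,\qquad \dot x_3=x_2,\\
\dot x_4=x_1^3\big(x_3^3-(x_2^2-x_1x_3)^2\big),\\
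\dot x_5=x_4,\qquad \dot x_6=x_2x_5,\\
\dot x_7=(x_3x_4+x_2x_5)^2-x_3^2x_6^2 .
\end{cases} \tag{4}
$$

For $N\ge1$, let $(4)_N$ be the system obtained by adding $(2N+2)!\,x_3^{2N}$ to the right-hand side of the last equation.

**Theorem 1:**

(i) System (4) is STLC with small controls.

(ii) For every $T\in(0,1]$ and every control $u\ne0$, the solution of (4) satisfies

$$x_7(T)\ \ge\ -\exp\Big(-\frac{2}{T^3\|u\|_1}\Big)\ \ge\ -\exp\Big(-\frac2{T^4}\Big). \tag{5}$$

(iii) For every $N\ge1$, $T\in(0,1]$ and $u\ne0$, the solution of $(4)_N$ satisfies $x_7(T)>0$. In particular, $(4)_N$ is not STLC.

Statements (i) and (ii) answer (Q1), while (i) and (iii) answer (Q2).

**Remark 1:** (a) Let $\xi_\varepsilon=(0,\dots,0,-\varepsilon)$. By (i), the minimal time needed to reach $\xi_\varepsilon$ tends to $0$ with $\varepsilon$. By (5), it is at least $(2/\log(1/\varepsilon))^{1/4}$ for small $\varepsilon$. Thus the minimal time function is not Hölder continuous at $0$.

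(b) The end-point map $u\mapsto x_u(1)$ sends every $L^1$ or $L^\infty$ neighborhood of $0$ onto a neighborhood of $0$. However,

$$x_u(1)=\xi_\varepsilon\quad\Longrightarrow\quad\|u\|_1\ge\frac2{\log(1/\varepsilon)} .$$

Moreover, for every $q\ge1$, all limit points of $\delta^{-q}x_u(1)$ with $\|u\|_1\le\delta\to0$ lie in the half-space $\{x_7\ge0\}$. So the variations of all orders, in the sense of [8], miss directions in which the map is open.

**Theorem 2:** Consider problem (1) with dynamics (4), $\varphi(x)=x_7$ and $h(x)=(x_1,\dots,x_6)$, and let $(\bar x,\bar u)=(0,0)$. Then $h'$ is onto and (3) fails. The pair $(\bar x,\bar u)$ satisfies every necessary condition of finite order. Nevertheless, there are admissible controls of arbitrarily small $L^\infty$ norm with strictly smaller cost.

We turn to the second construction. Given a polynomial $P(a,s)$ and a function $F(a)$, consider

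$$
\begin{cases}
\ddot a=u_1,\quad \ddot b=u_2,\quad \ddot c=u_3,\quad \ddot s=u_4,\\
\dot w=F(a)\,b\,\dot a,\\
\dot z=S-s^2\dot s^2w^2,
\end{cases} \tag{6}
$$

where

$$S=(\dot c+b\dot a)^2+\big(P(a,s)\dot b-c\dot a\big)^2+(b^2+c^2)\dot s^2 .$$

This is a control-affine system in $\mathbb R^{10}$. Its state consists of $a,b,c,s$, their first derivatives, $w$ and $z$.

**Theorem 3:** Let $P=s(s^2-a^2)$, and let $F(a)=\sum_{k\ge1}\gamma_ka^k$ be entire, with $\gamma_k\ge0$ and $\sum k^3\gamma_k\le1/30$.

(i) If $F$ is not a polynomial, then (6) is STLC with small controls. If $F$ is a polynomial, then (6) is not STLC.

(ii) For every nondecreasing $\omega:(0,\infty)\to(0,\infty)$, there is such an $F$, not a polynomial, for which

$$z(T)\ge-\omega(\|u\|_1)\qquad\text{whenever } T\le1,\ \ 0<\|u\|_1\le1/4 .$$

Since $\|u\|_1\le2T$, there is no growth rate common to all analytic STLC systems in $\mathbb R^{10}$ with four inputs. By (i), an analytic system can also be STLC while none of its Taylor polynomials of order at least $8$ is.

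Finally, for $\theta>0$, take $P=\theta(s^2-a^2)$ and $F(a)=1/(1-a)$ in (6). Substitute $b=(1-a)\tilde b$, and replace the equation $\ddot b=u_2$ by $\ddot{\tilde b}=u_2$. Then $\dot w=\tilde b\dot a$, and we obtain a polynomial system $\Sigma_\theta$ of degree $8$. Its coefficients are polynomials in $\theta$.

**Theorem 4:** If $\theta=1/(j(j+1))$ for an integer $j\ge1$, then $\Sigma_\theta$ is STLC with small controls. For every other $\theta>0$, it is not STLC. Consequently, among the polynomial control-affine systems in $\mathbb R^{10}$ with four inputs and degree at most $8$, the STLC systems do not form a semialgebraic set.

## IV. TWO INTEGRAL ESTIMATES

The first estimate compares $\int v\,dy$ with the variation of the product $vy$.

**Lemma 2:** Let $v,y:[0,T]\to\mathbb R$ be absolutely continuous, with $v(0)=0$ and $M=\|y\|_\infty>0$. Put $q=vy$. Then, for every $L>0$ and $t\in[0,T]$,

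$$\Big|\int_0^t v\dot y\Big|\le L\|\dot q\|_1+2Me^{-L}\|\dot v\|_1 .$$

*Proof.* Let $\delta=Me^{-L}$ and define

$$\hat y=\max\{-\delta,\min\{y,\delta\}\},\qquad \ell=\log\max\{1,|y|/\delta\}.$$

These functions are absolutely continuous, $|\hat y|\le\delta$ and $0\le\ell\le L$. Considering separately the sets $\{|y|\le\delta\}$ and $\{|y|>\delta\}$, we get $v\dot y=v\dot{\hat y}+q\dot\ell$ a.e. Since $v(0)=q(0)=0$, integration by parts gives

$$\int_0^t v\dot y=\int_0^t\dot v(t')\big(\hat y(t)-\hat y(t')\big)dt'+\int_0^t\dot q(t')\big(\ell(t)-\ell(t')\big)dt' .$$

The estimate follows. ∎

The last term of the estimate cannot be dropped, whatever constant multiplies $\|\dot q\|_1$. Indeed, $y=e^{\lambda t}$ and $v=qe^{-\lambda t}$ give $v\dot y=\lambda q$, with $\lambda$ arbitrary. This is the source of the controllability of (4).

The second estimate concerns (6) and $\Sigma_\theta$. For $T\le1$, the trajectories of both satisfy $|a|\le1/2$ and $|\dot a|,|b|,|s|,|\dot s|\le1$. Also, $\|s\|_\infty\le\|u\|_1$. Subscripts $a$ and $s$ denote partial derivatives.

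**Lemma 3:** Let $\Phi(a,s)$ be of class $C^2$ on the rectangle $\{|a|\le1/2,\ |s|\le\delta\}$. Suppose that on this rectangle

$$|\Phi+(P\Phi_a)_a-F|\le\varepsilon,$$

and that $|\Phi|$, $|\Phi_a|$, $|P\Phi_a|$, $|\Phi_s|$ and $|(P\Phi_a)_s|$ are at most $K$. If $T\le1$ and $\|s\|_\infty\le\min\{\delta,1/(5K)\}$, then $z(T)\ge-3\varepsilon^2$.

*Proof.* Set $V=P\Phi_a\,b-\Phi\,c$. Differentiating along the trajectory, we obtain

$$
\begin{aligned}
\big(\Phi+(P\Phi_a)_a\big)b\dot a=\ &\dot V+\Phi\,(\dot c+b\dot a)-\Phi_a\,(P\dot b-c\dot a)\\
&-(P\Phi_a)_s\,b\dot s+\Phi_s\,c\dot s .
\end{aligned}
$$

The sum of the last four terms is at most $2K\sqrt S$ in absolute value. Moreover, $V$ vanishes at $t=0$ and $|V|\le2K\sqrt{b^2+c^2}$. Hence

$$|w|\le2K\sqrt{b^2+c^2}+2K\|S\|_1^{1/2}+\varepsilon,$$

and so $w^2\le12K^2(b^2+c^2+\|S\|_1)+3\varepsilon^2$. Multiply by $s^2\dot s^2$, integrate, and use $(b^2+c^2)\dot s^2\le S$. This gives

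$$\int_0^Ts^2\dot s^2w^2\le24K^2\|s\|_\infty^2\|S\|_1+3\varepsilon^2\le\|S\|_1+3\varepsilon^2 .$$

The claim now follows from the last equation of (6). ∎

## V. PROOFS OF THE MAIN RESULTS

In (4), write $y=x_3$, $v=x_5$, $w=x_6$ and $z=x_7$. The system becomes

$$
\begin{cases}
y^{(3)}=u,\qquad \ddot v=\ddot y^{\,3}\big(y^3-(\dot y^2-y\ddot y)^2\big),\\[2pt]
\dot w=v\dot y,\qquad \dot z=\big(\tfrac{d}{dt}(vy)\big)^2-y^2w^2 .
\end{cases} \tag{7}
$$

**Proof of Theorem 1 (ii) and (iii).** Let $T\le1$ and $u\neq0$, so that $M=\|y\|_\infty>0$. We have $|\ddot y|\le1$, $|\dot y|\le1/2$ and $|y|\le1/6$. Hence $|\ddot v|\le1/4$ and $\|\dot v\|_1\le1/8$. With $q=vy$, Lemma 2 and the Cauchy–Schwarz inequality give

$$\|w\|_\infty^2\le2L^2T\int_0^T\dot q^2+M^2e^{-2L}.$$

Choose $L=1/(2TM)$. Then

$$\int_0^Ty^2w^2\le TM^2\|w\|_\infty^2\le\frac12\int_0^T\dot q^2+e^{-1/(TM)},$$

and therefore

$$z(T)\ge-e^{-1/(TM)}. \tag{8}$$

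Since $M\le T^2\|u\|_1/2$ and $\|u\|_1\le T$, this proves (ii).

Passing to $(4)_N$ leaves the first six coordinates unchanged. It increases $z(T)$ by

$$(2N+2)!\int_0^Ty^{2N}\ \ge\ (2N+2)!\int_0^Ty^{2N}|\dot y|\ \ge\ (2N+1)!\,M^{2N+1}.$$

By the power series of $e^{1/M}$, the right-hand side exceeds $e^{-1/M}\ge e^{-1/(TM)}$. Thus (8) gives (iii). ∎

**Proof of Theorem 1 (i).** Fix $T,\rho\in(0,1]$ and put $\tau=T/3$. By Lemma 1, it suffices to show that $R(T,\rho)$ contains a neighborhood of $0$ in $\{0\}\times\mathbb R^4$.

The controls have three phases. On $[0,\tau]$, a very small motion makes $w$ nonzero. On $[\tau,2\tau]$, a much larger loop of $y$ decreases $z$ while $v$ stays at zero. On $[2\tau,T]$, another very small motion brings $w$ to its target.

*Step 1: a loop of $y$ that does not act on $v$.* Choose $0<\alpha\le\min\{\rho,\tau/\pi\}$. Define

$$Y(t)=\Big(\frac\alpha2\sin\frac{t-\tau}{\alpha}\Big)^4\quad\text{on }[\tau,\tau+\pi\alpha],$$

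and $Y=0$ elsewhere. Then $Y\in C^3$ and $|Y^{(3)}|\le\alpha$. Where $Y>0$, the second derivative of $\log Y$ equals $-Y^{-1/2}$. Hence

$$(\dot Y^2-Y\ddot Y)^2=Y^3\quad\text{on }[0,T]. \tag{9}$$

Put $E=\int_0^TY^2>0$.

*Step 2: a finite dimensional model.* Let $I=(\tau/3,2\tau/3)$ and $I'=I+2\tau$. Fix a nonnegative, nonzero $\vartheta_0\in C_c^\infty(I)$. Then fix $\lambda>0$ so large that

$$E\lambda^2\Big(\int\vartheta_0\Big)^2>2\int\dot\vartheta_0^2. \tag{10}$$

Choose $\psi\in C_c^\infty((0,\tau)\cup(2\tau,T))$ such that $\psi(t)=e^{\lambda t}$ on $I$ and $\psi(t+2\tau)=\psi(t)$ for $t\in[0,\tau]$.

Let $\mathcal V$ be the linear span of the functions $t\mapsto(t-t')_+$ on $[0,T]$, where $t'\in I\cup I'$. For $p\in\mathcal V$, set $W_p(t)=\int_0^tp\dot\psi$ and

$$
\begin{aligned}
A(p)&=\big(p(\tau),\ \dot p(\tau),\ \dot p(T),\ p(T),\ W_p(T)\big),\\
Q(p)&=\int_0^T\big(\tfrac d{dt}(p\psi)\big)^2-E\,W_p(\tau)^2 .
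\end{aligned} \tag{11}
$$

The linear map $A:\mathcal V\to\mathbb R^5$ is onto. Indeed, two kinks in $I$ give arbitrary values to its first two components. Two kinks in $I'$ then adjust the next two. A hat function supported in $I'$ changes only the last component, and it does change it, because $\dot\psi>0$ on $I'$.

The quadratic form $Q$ takes both signs on $\ker A$. To see this, take $\vartheta\in C_c^\infty(I)$. Put $p(t)=e^{-\lambda t}\vartheta(t)$ and $p(t+2\tau)=-p(t)$ for $t\in I$, and $p=0$ elsewhere. For this smooth function, formulas (11) give

$$A(p)=0,\qquad Q(p)=2\int\dot\vartheta^2-E\lambda^2\Big(\int\vartheta\Big)^2 .$$

The value $Q(p)$ is negative for $\vartheta=\vartheta_0$, by (10), and positive for $\vartheta=\dot\vartheta_0$. Now replace $p|_I$ by piecewise affine interpolants with compact support in $I$, and extend them by the same rule. The resulting functions belong to $\ker A\subset\mathcal V$ and converge to $p$ in $W^{1,2}$. So both signs persist.

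It follows that $\ker A$ contains a plane on which $Q$ has signature $(1,1)$. Let $p_0\ne0$ be a zero of $Q$ in that plane. The derivative of $Q$ at $p_0$ does not vanish on the plane, so $(A,Q)$ has a surjective derivative at $p_0$. We can therefore choose $p_1,\dots,p_6\in\mathcal V$ such that the map

$$\Psi(\zeta)=(A,Q)(p^\zeta),\qquad p^\zeta=p_0+\sum_{i=1}^6\zeta_ip_i,$$

satisfies $\Psi(0)=0$ and $\Psi'(0)=\mathrm{Id}$. Fix $r>0$ such that

$$|\Psi(\zeta)-\zeta|\le r\quad\text{on }B=\{\zeta\in\mathbb R^6:|\zeta|\le3r\}. \tag{12}$$

Write $p^\zeta(t)=\sum_i\kappa_i(\zeta)(t-t_i)_+$. The sum is finite, the points $t_i\in I\cup I'$ are distinct and independent of $\zeta$, and the functions $\kappa_i$ are affine.

*Step 3: producing the kinks with one input.* Fix $\chi\in C_c^\infty((0,1))$ with $\int\ddot\chi^{\,3}=1$. For instance, let $\ddot\chi$ be a suitable multiple of $g(t)-2g(t-\frac13)+g(t-\frac23)$, where $g\ge0$ is a bump supported in $(0,\frac13)$.

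Let $\eta>0$ be so small that the intervals $J_i=[t_i,t_i+\eta]$ are disjoint and lie in $I\cup I'$. For $\zeta\in B$, using real cube roots, define

$$\psi_\eta(t)=\psi(t)+\eta^{3/2}\sum_i\frac{\kappa_i(\zeta)^{1/3}}{\psi(t_i)}\,\chi\Big(\frac{t-t_i}\eta\Big),$$

$$y=\eta^2\psi_\eta+Y,\qquad u=y^{(3)}.$$

All estimates below, as $\eta\to0$, are uniform in $t\in[0,T]$ and $\zeta\in B$.

The two summands of $y$ have disjoint supports, and $\eta^2\psi_\eta^{(3)}=O(\eta^{1/2})$. Thus $\|u\|_\infty\le\rho$ for small $\eta$. Since $y$ vanishes near $0$ and $T$, it is the third coordinate of $x_u$, and the first three coordinates of $x_u(T)$ are zero. Furthermore,

$$\psi_\eta=\psi+O(\eta^{3/2}),\quad\dot\psi_\eta=\dot\psi+O(\eta^{1/2}),\quad\ddot\psi_\eta=O(\eta^{-1/2}).$$

By (7) and (9), on the whole of $[0,T]$,

$$\ddot v=\eta^{12}\ddot\psi_\eta^{\,3}\Big(\psi_\eta^3-\eta^2(\dot\psi_\eta^2-\psi_\eta\ddot\psi_\eta)^2\Big)=\eta^{12}\ddot\psi_\eta^{\,3}\big(\psi^3+O(\eta)\big).$$

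Put $\sigma=\eta^{23/2}$ and $p_\eta=v/\sigma$. Outside the intervals $J_i$, we have $\ddot p_\eta=O(\eta^{1/2})$. On $J_i$,

$$\ddot p_\eta(t)=\frac1\eta\Big(\kappa_i(\zeta)\,\ddot\chi\Big(\frac{t-t_i}\eta\Big)^3+O(\eta^{1/2})\Big).$$

Integrating, we find that $\dot p_\eta$ is uniformly bounded and that $\dot p_\eta=\dot p^\zeta+O(\eta^{1/2})$ outside the $J_i$. In particular, this holds at $\tau$ and $T$. Hence $p_\eta\to p^\zeta$ in $W^{1,2}$ and $\psi_\eta\to\psi$ in $C^1$, uniformly in $\zeta$.

*Step 4: reaching the target exactly.* Let $W_\eta(t)=\int_0^tp_\eta\dot\psi_\eta$, and define $\Psi_\eta:B\to\mathbb R^6$ by

$$\Psi_\eta(\zeta)=\big(p_\eta(\tau),\ \dot p_\eta(\tau),\ \dot p_\eta(T),\ p_\eta(T),\ W_\eta(T),\ Q_\eta\big),$$

$$Q_\eta=\int_0^T\big(\tfrac d{dt}(p_\eta\psi_\eta)\big)^2-E\,W_\eta(\tau)^2-\eta^4\int_0^T\psi_\eta^2W_\eta^2 .$$

Each $\Psi_\eta$ is continuous, and $\Psi_\eta\to\Psi$ uniformly on $B$ by Step 3. Fix $\eta$ such that $|\Psi_\eta-\Psi|\le r$ and $\|u\|_\infty\le\rho$ for all $\zeta\in B$.

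Let $d=(0,0,d_3,d_4,d_5,d_6)$ with $|d|\le r$. By (12), the map $\zeta\mapsto d+\zeta-\Psi_\eta(\zeta)$ sends $B$ into itself. Brouwer's theorem gives $\zeta\in B$ with $\Psi_\eta(\zeta)=d$.

For this $\zeta$, we have $v(\tau)=\dot v(\tau)=0$. Since $\ddot v=0$ on $[\tau,2\tau]$, the function $v$ vanishes there. Consequently, on all of $[0,T]$,

$$vy=\sigma\eta^2p_\eta\psi_\eta,\qquad w=\sigma\eta^2W_\eta,\qquad y^2=\eta^4\psi_\eta^2+Y^2 .$$

Also, $W_\eta=W_\eta(\tau)$ on the support of $Y$. The last equation of (7) now gives $z(T)=\sigma^2\eta^4Q_\eta$. Therefore

$$x_u(T)=\big(0,\,0,\,0,\ \sigma d_3,\ \sigma d_4,\ \sigma\eta^2d_5,\ \sigma^2\eta^4d_6\big).$$

As $\eta$ does not depend on $d$, these points fill a neighborhood of $0$ in $\{0\}\times\mathbb R^4$. ∎

**Proof of Theorem 2.** Linearizing (4) at $0$ gives $R^L(1)\subset\mathbb R^3\times\{0\}$. So (3) fails, although $h'$ is onto.

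By Theorem 1 (iii), the pair $(0,0)$ is the unique global minimizer of the problem with dynamics $(4)_N$. The right-hand sides of (4) and $(4)_N$ have the same derivatives of order less than $2N$ at every point of $\{0\}\times U$. Taking $N$ large, we see that any given necessary condition of finite order holds at $(0,0)$ for (4).

On the other hand, Theorem 1 (i) shows that, for every $\rho>0$, the set $R(1,\rho)$ contains $\xi_\varepsilon$ for some $\varepsilon>0$. The corresponding control is admissible and has negative cost. ∎

The controllability statements of Theorems 3 and 4 follow from one lemma.

**Lemma 4:** Consider one of the systems of Theorems 3 and 4. Suppose that there are arbitrarily small $s_0>0$ for which some integer $j\ge1$ satisfies

$$P(a,s_0)\equiv\frac{s_0^2-a^2}{j(j+1)},\qquad F^{(j)}(0)>0 .$$

Then the system is STLC with small controls.

*Proof.* Let $\Lambda_j$ be the Legendre polynomial of degree $j$. Put $B_0(a)=\Lambda_j(a/s_0)$ and $C_0(a)=P(a,s_0)B_0'(a)$. Then $C_0(\pm s_0)=0$, and Legendre's equation reads $C_0'+B_0=0$. By Rodrigues' formula, see [7], the integral $\int_{-1}^1t^k\Lambda_j(t)\,dt$ is nonnegative for every $k$ and positive for $k=j$. Since the Taylor coefficients of $F$ are nonnegative,

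$$\mu:=\int_{-s_0}^{s_0}F(a)B_0(a)\,da>0 .$$

For $\beta\in\mathbb R$, let $\Gamma_\beta$ be the following loop in the variables $(a,b,c,s)$:

1. With $b=c=0$, move $(a,s)$ along a segment from $(0,0)$ to $(-s_0,s_0)$.
2. Move $b$ alone from $0$ to $\beta B_0(-s_0)$.
3. Move $a$ from $-s_0$ to $s_0$, with $s=s_0$, $b=\beta B_0(a)$ and $c=\beta C_0(a)$.
4. Move $b$ alone back to $0$.
5. With $b=c=0$, move $(a,s)$ along a segment back to $(0,0)$.

Given $T,\rho\in(0,1]$, run each leg in time $T/15$, with a fixed smooth parametrization that is constant near its ends. The accelerations of $a$ and $s$ are $O(s_0)$. For fixed $s_0$ and $j$, those of $b$, $\tilde b$ and $c$ are $O(|\beta|)$. Choosing first $s_0$ and then $|\beta|$ small, we get $\|u\|_\infty\le\rho$.

We have $S=0$ along the whole loop. On legs 1 and 5, this is because $b=c=0$. On legs 2 and 4, it is because $P=c=\dot a=\dot s=0$. On leg 3, it follows from the equations for $B_0$ and $C_0$.

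The variable $w$ changes only on leg 3, by $\beta\mu$. Starting from $w=0$, we therefore have three motions:

- The loop $\Gamma_\beta$ changes $w$ by $\beta\mu$ and $z$ by $O(\beta^2)$.
- The loop $\Gamma_\beta$ followed by $\Gamma_{-\beta}$ returns $w$ to $0$ and decreases $z$ by a positive constant times $\beta^2$.
- A smooth loop of $c$ alone, of amplitude $\beta$, keeps $w=0$ and increases $z$ by a positive constant times $\beta^2$.

No right-hand side depends on $z$. So we may use the second or third motion on $[0,2T/3]$ to adjust $z$, and then the first to adjust $w$. This reaches every small pair $(w,z)$ with the other eight coordinates equal to zero. Lemma 1 completes the proof. ∎

**Proof of Theorem 3.** If $F$ is not a polynomial, then $\gamma_j>0$ for arbitrarily large $j$. Lemma 4 applies with $s_0=1/(j(j+1))$.

For the lower bound, fix $N\ge1$ and let $|s|\le\delta=1/(4N^2)$. The operator $\mathcal L_s\Phi=(P\Phi_a)_a$ acts on monomials by

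$$\mathcal L_sa^k=s^3k(k-1)a^{k-2}-s\,k(k+1)a^k .$$

For $1\le k\le N$, consider the polynomials in $a$ of degree at most $k$, normed by the sum of the absolute values of their coefficients. On this space,

$$\|\mathcal L_s\|\le2k^2|s|\le\tfrac12,\qquad\|\partial_s\mathcal L_s\|\le4k^2,\qquad\|\partial_a\|\le k .$$

Hence $\Phi^k=(1+\mathcal L_s)^{-1}a^k$ is smooth in $s$, with $\|\Phi^k\|\le2$ and $\|\partial_s\Phi^k\|\le16k^2$.

Put $\Phi=\sum_{k\le N}\gamma_k\Phi^k$. Since $|P|\le1$ and $|P_s|\le3$ on the rectangle, the assumptions of Lemma 3 hold with

$$K=\frac{22}{30},\qquad\varepsilon=\varepsilon_N:=\sum_{k>N}\gamma_k .$$

As $\delta\le1/4<1/(5K)$, we conclude that

$$z(T)\ge-3\varepsilon_N^2\qquad\text{if }T\le1\text{ and }\|u\|_1\le\frac1{4N^2}. \tag{13}$$

If $F$ is a polynomial, then $\varepsilon_N=0$ for some $N$. By (13), $z(T)\ge0$ for all controls when $T$ is small. This completes the proof of (i).

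For (ii), choose $0<\gamma_k\le1/k!$ so small that $\sum k^3\gamma_k\le1/30$ and

$$3\varepsilon_N^2\le\omega\Big(\frac1{4(N+1)^2}\Big)\qquad\text{for all }N\ge1 .$$

Given $u$, apply (13) with the integer $N$ for which $\frac1{4(N+1)^2}<\|u\|_1\le\frac1{4N^2}$. ∎

**Proof of Theorem 4.** If $\theta=1/(j(j+1))$, then Lemma 4 applies with every small $s_0$.

Suppose that $\theta>0$ is not of this form. Then $|1-\theta k(k+1)|\ge c_\theta(k+1)^2$ for some $c_\theta>0$ and all integers $k\ge0$. Let $X$ be the Banach space of series $\sum\phi_ka^k$ with norm $\sum|\phi_k|(3/4)^k$. It contains $F$. Define

$$Da^k=\frac{a^k}{1-\theta k(k+1)} .$$

Both $D$ and $\partial_a^2D$ are bounded operators on $X$. For small $|s|$, the Neumann series defines

$$\Phi=D\,(1+\theta s^2\partial_a^2D)^{-1}F .$$

This function is analytic for $|a|<3/4$ and small $|s|$, and it solves $\Phi+(P\Phi_a)_a=F$ exactly. Lemma 3, with $\varepsilon=0$, gives $z(T)\ge0$ for all controls when $T$ is small. So $\Sigma_\theta$ is not STLC.

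If the STLC systems formed a semialgebraic set, then its preimage in $(0,\infty)$ under the polynomial map $\theta\mapsto\Sigma_\theta$ would be a finite union of points and intervals. But this preimage is $\{1/(j(j+1)):j\ge1\}$. ∎

## VI. CONCLUSIONS

Without the qualification (3), the end-point map of a polynomial system can be open at a control without being open at any Hölder rate. Likewise, a control can fail to be locally optimal although no finite jet of the data reveals it. Conditions of finite order remain useful, but a complete criterion must use other information.

The examples are highly degenerate, and we do not claim that their dimensions are minimal. It remains to find the least dimension in which (Q1) and (Q2) fail, and to decide whether Theorems 3 and 4 have analogues with one input.
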